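\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{{\bs\beta}}
\newcommand{\Sig}{{\bs\Sigma}}

\begin{document}

\begin{center}
{\Large A short proof of the central limit theorem for \\ pseudo-observation-based Mann-Whitney regression}
\\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Conditional Mann-Whitney effects can be estimated from right-censored data by solving an estimating equation built from two-sample pseudo-observations. Dobler, Schenk and Schmid showed that a solution exists with probability tending to one, and that it is consistent and asymptotically normal. We give a simpler proof under the same assumptions. The underlying least-squares criterion is maximized over a shrinking ball centered at the solution of the linearized equation. The maximizer is consistent by construction, and the sign of one directional derivative yields both its limit distribution and the fact that it solves the equation. These three conclusions require no concavity, argmax or fixed point theorem, and no random matrix is inverted. We also show that the solution is locally unique, and that the assumptions do not exclude further, inconsistent solutions.
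\end{abstract}

\noindent\textbf{Keywords:} central limit theorem; estimating equation; Mann-Whitney effect; pseudo-observations.

\section{Introduction}
\label{sec:intro}

Comparisons of two treatment groups are often summarized by the Mann-Whitney effect $P(T_1>T_2)$, where $T_1$ and $T_2$ are independent outcomes from the two groups. \citet{dss26} introduced a regression model for this probability that accommodates right-censoring. They fit it with a two-sample version of the pseudo-observation method of \citet{akr03}, which leads to a generalized estimating equation (GEE). Their main result (their Theorem~1) asserts the existence, consistency and asymptotic normality of a solution. The present paper gives a simpler proof of that result.

\medskip
\noindent\emph{Motivation of the proposed proof.}
The original proof first locates the solution and then expands the GEE around it. To locate it, the authors show that a criterion function is locally concave with high probability and invoke the theory of random concave functions in \citet[Appendix~II]{ag82}. The expansion is then solved by inverting a random matrix of intermediate derivatives. However, the assumptions already tell us where to expect the solution: at the root of the linearized equation, up to an error that is negligible on the scale of the central limit theorem. If one searches only there, a separate localization argument is not needed.

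\medskip
\noindent\emph{Related work.}
The two-stage strategy goes back to \citet{cramer46}. In several dimensions, a root is usually obtained from Brouwer's theorem \citep{as58}, from the inverse function theorem \citep{foutz77}, or by comparing the criterion at the true parameter with its values on a surrounding sphere \citep{fk85}. Another route is the contraction principle \citep{yj98,js18,kuchi18}; a particularly short version is the proof of Theorem~2.1 in \citet{ramos21}.

The idea of working around an explicit approximate solution is also known. \citet{pollard91} and \citet{hp93} compare a convex criterion with a quadratic one on a small ball around the minimizer of the latter. Related comparisons appear in \citet[Theorem~5.23]{vdv98} and \citet{geyer12}. Recently, \citet[Theorem~1]{tz26} found an exact root in a ball around the root of a surrogate equation, by checking a sign condition on the boundary and applying Brouwer's theorem. The arguments of Pollard, of Hjort and Pollard, and of Teplitsky and Zimmerman are the closest to ours, and neither the choice of center nor the use of a radial sign is claimed as new. Our simplification is to \emph{define} the estimator as the maximizer over such a ball. The estimating function then has to be examined at this one point only, where the required sign holds automatically.

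\medskip
\noindent\emph{Objective and structure of this paper.}
We prove all three assertions of the theorem from a single first-order expansion. Section~\ref{ssec:model} recalls the model. Section~\ref{ssec:main} states the theorem and specifies the solution to which it refers. Section~\ref{sec:disc} compares the proof with earlier ones. The proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:example} verifies a supplementary example, on which the proof does not depend.

\section{Pseudo-observation-based regression for the Mann-Whitney effect}
\label{sec:pseudo}

\subsection{Model and estimating equation}
\label{ssec:model}

We adopt the setting of \citet{dss26}. There are two independent i.i.d.\ samples of sizes $n_1$ and $n_2$. Individual $i_j$ of group $j$ has a covariate vector $\bs Z_{ji_j}\in\mathbb R^{p_j}$ and an event time $T_{ji_j}$, which may be randomly right-censored. Put $p=1+p_1+p_2$ and $\bs Z_{i_1i_2}=(1,\bs Z_{1i_1}^\top,\bs Z_{2i_2}^\top)^\top$. Given the covariates, the Mann-Whitney effect up to a time horizon $\tau$ is modeled as $\mu_{i_1i_2}=\mu(\bb^\top\bs Z_{i_1i_2})$, with an inverse link function $\mu$ and a parameter $\bb\in\mathbb R^p$.

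Let $\hat\theta=-\int_0^\tau\hat S_1\,d\hat S_2$, where $\hat S_j$ is the Kaplan-Meier estimator in group $j$. The pseudo-observations are
\[
\tilde\theta_{i_1i_2}=n_1n_2\,\hat\theta-(n_1-1)n_2\,\hat\theta_1^{(i_1)}-n_1(n_2-1)\,\hat\theta_2^{(i_2)}+(n_1-1)(n_2-1)\,\hat\theta_{12}^{(i_1i_2)},
\]
where the superscripts list the individuals left out when recomputing $\hat\theta$, and the subscripts list their groups. Without censoring or truncation at $\tau$, one has $\tilde\theta_{i_1i_2}=1\{T_{1i_1}>T_{2i_2}\}$. The GEE is
\begin{equation}
\label{eq:gee}
\bs U(\bb):=\frac1{n_1n_2}\sum_{i_1=1}^{n_1}\sum_{i_2=1}^{n_2}\bs Z_{i_1i_2}\,\mu'(\bb^\top\bs Z_{i_1i_2})\,(\tilde\theta_{i_1i_2}-\mu_{i_1i_2})=\bs 0 .
\end{equation}
Its left-hand side is the gradient of the criterion
\[
C(\bb):=\frac1{n_1n_2}\sum_{i_1=1}^{n_1}\sum_{i_2=1}^{n_2}\big(\tilde\theta_{i_1i_2}-\tfrac12\mu_{i_1i_2}\big)\,\mu_{i_1i_2}.
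\]

\subsection{Large-sample properties}
\label{ssec:main}

Limits are taken as $\min(n_1,n_2)\to\infty$, so that
\[
r:=\sqrt{\frac{n_1n_2}{n_1+n_2}}\to\infty .
\]
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $D\bs U$ for the Jacobian of $\bs U$. The following conditions are those of \citet[Assumption~1]{dss26}, with the same numbering.

\begin{assumption}
\label{ass:general}
\leavevmode
\begin{enumerate}
\item[(1.1)] $\mu\in C^3(\mathbb R)$ is strictly increasing.
\item[(1.2)] There is an $f\in C^2(\mathbb R^p)$ with $C(\bb)\stackrel p\to f(\bb)$ for every $\bb$.
\item[(1.3)] $\bs U(\bb)\stackrel p\to\nabla f(\bb)$ for every $\bb$, and $\nabla f$ has exactly one zero, $\bb_0$.
\item[(1.4)] On some neighborhood $B$ of $\bb_0$ there is a matrix-valued function $\check\Sig$, continuous and positive definite at $\bb_0$, such that
\[
\Delta:=\sup_{\bb\in B}\|D\bs U(\bb)+\check\Sig(\bb)\|\stackrel p\to0 .
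\]
\item[(1.5)] $r\,\bs U(\bb_0)\stackrel d\to\bs W$, where $\bs W\sim\mathcal N_p(\bs 0,\check{\bs\Omega})$ for some matrix $\check{\bs\Omega}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[\citealp{dss26}]
\label{thm:main}
Suppose that $n_1/(n_1+n_2)\to\lambda\in(0,1)$ and that Assumption~\ref{ass:general} holds. Put $\Sig=\check\Sig(\bb_0)$. Then there are random vectors $\hat\bb$ such that
\begin{itemize}
\item[(i)] $\hat\bb$ solves \eqref{eq:gee} with probability tending to 1;
\item[(ii)] $\hat\bb\stackrel p\to\bb_0$;
\item[(iii)] $r(\hat\bb-\bb_0)\stackrel d\to\Sig^{-1}\bs W\sim\mathcal N_p\big(\bs 0,\Sig^{-1}\check{\bs\Omega}(\Sig^{-1})^\top\big)$.
\end{itemize}
Moreover, for every closed ball $K$ around $\bb_0$ with a sufficiently small fixed positive radius,
\begin{itemize}
\item[(iv)] with probability tending to 1, $\hat\bb$ is the only solution of \eqref{eq:gee} in $K$ and the only maximizer of $C$ over $K$.
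\end{itemize}
\end{theorem}

The theorem is proved in Appendix~\ref{app:proofs}.

\begin{remark}
Parts (i)--(iii) are the original theorem. There the limit in (iii) is printed as $\check\Sig(\bb_0)\bs W$. The missing inverse is a misprint, since the normal distribution stated there is the one above.
\end{remark}

\begin{remark}
Part (iv) is added to show that nothing depends on our construction of $\hat\bb$. With probability tending to 1, $\hat\bb$ equals the estimator in the original proof, which is the maximizer of $C$ over a small fixed ball around $\bb_0$. In the same sense it equals the solution nearest to $\bb_0$, and any other consistent sequence of solutions. Thus (i)--(iii) hold for each of these. They also hold for the unique solution of \eqref{eq:gee} whenever the solution is unique with probability tending to 1.
\end{remark}

When \eqref{eq:gee} has several solutions, ``the solution'' in the original statement has to be understood in this local sense. The next example shows that (ii) can fail for an arbitrary choice.

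\begin{example}[Inconsistent solutions]
\label{ex:far}
Let $n_1=n_2=n$, $p_1=p_2=1$, $\tau>3$ and $\mu(x)=\frac12+\tanh x$, and let the data be uncensored. Take $T_{2i}=2$ and $Z_{1i}=\exp(-1/V_i)$. Let $T_{1i}$ be uniform on $\{1,3\}$ and let $V_i$ and $Z_{2i}$ be uniform on $(0,1)$, all independent. Then the model is correctly specified, and Assumption~\ref{ass:general} holds with $\bb_0=\bs 0$. Nevertheless, with probability at least $\frac14-o(1)$, equation \eqref{eq:gee} has a solution of norm at least $n/2$. See Appendix~\ref{app:example}.
\end{example}

\section{Discussion}
\label{sec:disc}

We proved the limit theorem of \citet{dss26} by maximizing $C$ over the ball of radius $1/r$ around $\bb_0+\Sig^{-1}\bs U(\bb_0)$. Every point of this ball is within $O_p(1/r)$ of $\bb_0$. It therefore remains to show that the rescaled displacement $\bs v$ of the maximizer from the center tends to zero. This one fact gives the limit distribution, and it also places the maximizer in the interior, where the gradient vanishes.

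Compared with the original proof of (i)--(iii), this removes the eigenvalue perturbation argument, the conditioning on local concavity, the results of \citet{ag82}, and the inversion of a random matrix. The contraction proof in \citet{ramos21} verifies a contraction property and a self-mapping property, applies Banach's theorem, bounds the fixed point, and only then expands and inverts. Of these steps, only the expansion remains here. In contrast to \citet{hp93}, we need no convexity and no quadratic approximation of the criterion. In contrast to \citet{tz26}, we need no fixed point theorem. The saving comes from the fact that $\bs U$ is a gradient; the fixed point methods also cover estimating functions that are not.

The proof uses only $\mu\in C^2(\mathbb R)$ and Conditions (1.4) and (1.5), for a given point $\bb_0$. The limit function $f$, the monotonicity and third derivative of $\mu$, and the convergence of $n_1/(n_1+n_2)$ play no role. As in the original theorem, (1.4) and (1.5) are hypotheses. Deriving them from conditions on the censoring distribution is a separate problem, which we do not address.

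\appendix
\section*{Appendix}

\section{Mathematical proofs}
\label{app:proofs}

Maximizers are chosen measurably. This is possible by \citet[Lemma~2]{jennrich69}: if a real function $Q(\bs u,\omega)$ is measurable in $\omega$ and continuous in $\bs u$ on a compact subset of $\mathbb R^p$, then it has a maximizer over that set which is measurable in $\omega$. Otherwise we use only calculus and Slutsky's theorem. Let $c>0$ be the smallest eigenvalue of $\Sig$.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(i)--(iii).}
Put $\bb^*=\bb_0+\Sig^{-1}\bs U(\bb_0)$. Let $\bs v$ maximize the continuous function $\bs u\mapsto C(\bb^*+\bs u/r)$ over $\|\bs u\|\le1$, and set $\hat\bb=\bb^*+\bs v/r$. Then
\begin{equation}
\label{eq:def}
r(\hat\bb-\bb_0)=\Sig^{-1}\,r\bs U(\bb_0)+\bs v .
\end{equation}
The right-hand side is $O_p(1)$ by (1.5), which proves (ii).

For $\bb\in B$, the triangle inequality gives
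\begin{equation}
\label{eq:jac}
\|D\bs U(\bb)+\Sig\|\le\Delta+\|\check\Sig(\bb)-\Sig\| .
\end{equation}
By (ii) and (1.4), it follows that $D\bs U=-\Sig+o_p(1)$ uniformly on the segment from $\bb_0$ to $\hat\bb$. Integrating along this segment and inserting \eqref{eq:def}, we get
\begin{equation}
\label{eq:exp}
r\bs U(\hat\bb)=r\bs U(\bb_0)-\big(\Sig+o_p(1)\big)\,r(\hat\bb-\bb_0)=-\Sig\bs v+o_p(1).
\end{equation}

The function $t\mapsto C(\bb^*+t\bs v/r)$ attains its maximum over $[0,1]$ at $t=1$. Its derivative there, $\bs v^\top\bs U(\hat\bb)/r$, is therefore nonnegative. By \eqref{eq:exp} and $\|\bs v\|\le1$,
\[
0\le\bs v^\top r\bs U(\hat\bb)=-\bs v^\top\Sig\bs v+o_p(1)\le-c\|\bs v\|^2+o_p(1).
\]
Hence $\bs v\stackrel p\to\bs 0$. Now \eqref{eq:def}, (1.5) and Slutsky's theorem give (iii). Also, $\|\bs v\|<1$ with probability tending to 1. On that event the maximum is attained at an interior point, so $\bs U(\hat\bb)=\bs 0$. This is (i). \hfill$\square$

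\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(iv).}
Let $K\subset B$ be so small that $\|\check\Sig(\bb)-\Sig\|\le c/2$ on $K$. With probability tending to 1, we have $\Delta<c/2$, $\hat\bb\in K$ and $\bs U(\hat\bb)=\bs 0$. Then \eqref{eq:jac} shows that the Hessian $D\bs U$ of $C$ is negative definite throughout $K$. So $C$ is strictly concave on $K$, and its stationary point $\hat\bb$ is its only stationary point and its only maximizer there. \hfill$\square$

\section{Additional details on Example~\ref{ex:far}}
\label{app:example}

Here $\tilde\theta_{i_1i_2}=Y_{i_1}$, where the $Y_i=1\{T_{1i}=3\}$ are fair Bernoulli variables independent of the covariates. Since $\mu(0)=\frac12$, the model holds with $\bb_0=\bs 0$.

\medskip
\noindent\textbf{Verification of Assumption~\ref{ass:general}.}
Condition (1.1) is clear. The covariates are bounded. On each compact set of parameters, the summands of $C$, $\bs U$ and $D\bs U$ are therefore bounded and Lipschitz in $\bb$, with nonrandom constants. Summands that share no individual are independent, so the entries of these averages have variance $O(1/n)$. It follows that the averages converge in probability to their expectations, uniformly on compact sets. The expectations are
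\[
f(\bb)=\tfrac18-\tfrac12\,\mathrm E\tanh^2(\bb^\top\bs Z)
\]
and its first two derivatives, where $\bs Z$ is distributed as $\bs Z_{i_1i_2}$. The matrix $\Sig=\mathrm E(\bs Z\bs Z^\top)$ is positive definite, because the two covariates are independent and nondegenerate. For $\bb\ne\bs 0$, the variable $X=\bb^\top\bs Z$ is thus not almost surely zero, and
\[
\bb^\top\nabla f(\bb)=-\mathrm E\big(X\tanh X/\cosh^2X\big)<0 .
\]
So $\bs 0$ is the only zero of $\nabla f$, and (1.2)--(1.4) hold. Finally,
\[
\bs U(\bs 0)=\frac1n\sum_{i=1}^n(1,Z_{1i},\bar Z_2)^\top(Y_i-\tfrac12),\qquad \bar Z_2:=\frac1n\sum_{i=1}^nZ_{2i}\stackrel p\to\tfrac12 ,
\]
so (1.5) follows from the central limit theorem and Slutsky's theorem.

\medskip
\noindent\textbf{Construction of a distant solution.}
Relabel group 1 so that its covariate values are $z_1<\dots<z_n$. The $Y_i$ remain independent fair Bernoulli variables. The rescaled uniform order statistics $n(V_{(2)},V_{(3)})$ converge in distribution to the second and third points of a unit-rate Poisson process. Hence $n^{-1}\log(z_3/z_2)=(nV_{(2)})^{-1}-(nV_{(3)})^{-1}$ converges in distribution to a strictly positive variable. Consequently, the event
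\[
\{Y_1=0,\ Y_2=1,\ z_3\ge nz_2\}
\]
has probability tending to $\frac14$. We work on this event. The values $s_i=(z_i-z_1)/(z_2-z_1)$ satisfy $s_1=0$, $s_2=1$ and $s_i\ge z_3/z_2\ge n$ for $i\ge3$. Define
\[
L(a,b)=\sum_{i=1}^n\big(Y_i-\mu(a+bs_i)\big)^2,\qquad L_0(a,b)=\mu(a)^2+\big(1-\mu(a+b)\big)^2 .
\]
The function $L_0$ vanishes only at $(-\kappa,2\kappa)$, where $\kappa=\operatorname{artanh}\frac12>\frac12$. On the closed disc of radius $\kappa$ around this point, we have $b\ge\kappa$ and $a+bs_i\ge\kappa(n-2)$ for $i\ge3$. Since $0<\frac32-\mu(x)\le2e^{-2x}$,
\[
L(a,b)=L_0(a,b)+\sum_{i=3}^n\big(Y_i-\tfrac32\big)^2+O(ne^{-2\kappa n})
\]
uniformly on the disc, with a nonrandom constant. The middle term does not depend on $(a,b)$, and $L_0$ has a positive minimum on the boundary circle. For all large $n$, the minimum of $L$ over the disc is therefore attained at an interior point $(a,b)$. At this point,
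\[
\sum_{i=1}^nw_i=\sum_{i=1}^nw_is_i=0,\qquad\text{where } w_i=\mu'(a+bs_i)\big(Y_i-\mu(a+bs_i)\big).
\]
Put $\gamma=b/(z_2-z_1)$ and $\bb=(a-\gamma z_1,\gamma,0)^\top$. Then $\bb^\top\bs Z_{i_1i_2}=a+bs_{i_1}$. Because $z_i$ is an affine function of $s_i$, we obtain
\[
\bs U(\bb)=\frac1n\sum_{i=1}^nw_i\,(1,z_i,\bar Z_2)^\top=\bs 0 .
\]
Finally, $z_2\le z_3/n\le1/n$ gives $\|\bb\|\ge\gamma\ge\kappa/z_2\ge n/2$. \hfill$\square$

\end{document}
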